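# Multi-depot Multiple TSP: the limits of depot lifting

Claude

*Autonomous unpublished manuscript*

**Abstract** Depot lifting, introduced by Benavent and Martínez, extends a non-trivial facet of the Multi-Depot Multiple Traveling Salesman polytope to more depots by copying the coefficients of a depot. We ask for the converse. With $q$ clients, what is the least number $N(q)$ such that every facet, for any number of depots, is lifted from a facet with at most $N(q)$ depots? The families in their study need at most $q$. We prove that $N(q)\le 2^{q-1}$, and we construct explicit facets showing that $N(q)=(1-o(1))2^{q-1}$ for even $q$ and $N(q)\ge(3/4-o(1))2^{q-1}$ for odd $q$. A more general lifting produces all non-trivial facets from those with at most $q^2$ depots, and this order is best possible. Finally, for infinitely many $q$ we give non-metric 0–1 costs for which the optimum is positive, while all inequalities lifted from at most $2^{q/15-1}$ depots together give the lower bound zero.

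**Keywords** Multiple depot traveling salesman problem · Facets · Depot lifting · Tight span

## 1 Introduction

In the Multi-Depot Multiple Traveling Salesman Problem (MDMTSP), a set $J$ of $q$ clients has to be served at minimum cost by routes based at a set $I$ of $p$ depots. Every client lies on exactly one route, every route returns to the depot that it left, and a depot may be the base of any number of routes. Costs are symmetric, and a route may be a return trip to a single client. We denote by $P_{(I,J)}$ the convex hull of the solutions in the space of edge variables.

The study of this polytope was begun by Benavent and Martínez (2013). A main tool in their facet proofs is *depot lifting*, in which new depots receive the coefficients of an old one. Their TSP-derived inequalities are lifted from one depot. The path elimination constraints (Laporte et al. 1986) and the H-combs are lifted from two, and a T-comb with $t$ teeth is lifted from $t+1\le q$. Later papers carry such inequalities to related problems (Sundar and Rathinam 2016) or give further families (Bektaş et al. 2017; uit het Broek et al. 2021).

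This raises the question of when additional depots stop producing anything new. Let $N(q)$ be the least number such that, for every $p$, each facet of $P_{(I,J)}$ is lifted from a facet with at most $N(q)$ depots. We know of no earlier work on this number, or even on its finiteness.

The closest results belong to the theory of finite metric spaces. The tight span of a metric $\rho$ on $q$ points consists of the bounded faces of the polyhedron $\{v: v_j+v_l\ge\rho_{jl}\}$ (Dress 1984). By a volume argument it has at most $2^{q-1}$ vertices (Herrmann and Joswig 2007), and the thrackle metric of De Loera et al. (1995) attains this bound. That metric, however, is a sum of cut metrics, whereas our facet construction needs an indecomposable object. Indecomposable (prime) metrics were studied by Koolen et al. (2000) and by Casabella et al. (2024), whose infinite families correspond to subdivisions with only $q$ cells.

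In this paper we show that the depots of a non-trivial facet are vertices of a polyhedron of the above form, so that the volume argument gives $N(q)\le2^{q-1}$. Our main result is a family of facets that attains this bound asymptotically for even $q$, and up to an asymptotic factor $3/4$ for odd $q$. It comes from two constructions. The first makes the thrackle indecomposable by deleting a negligible fraction of its vertices. The second turns the result into a routing inequality. We also determine how many depots, up to a constant factor, a more general lifting needs, and we show that inequalities lifted from few depots can leave an unbounded gap for non-metric costs.

Section 2 fixes the notation. Section 3 contains the bounds on $N(q)$, the new facets and the more general lifting. Section 4 deals with the lower bounds given by lifted inequalities, and Sect. 5 lists some open questions.

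## 2 Notation and depot lifting

We assume that $q\ge2$. Let $\gamma(J)$ be the set of edges between clients, and let $e_j$ be the unit vectors of $\mathbb R^J$. A *pair* $jl$ is unordered and may have $j=l$.

A solution is a partition of $J$ into paths, possibly single clients, together with a depot for each path. Its vector $x$ is 1 on the edges of the paths and 0 on the rest of $\gamma(J)$. For a depot $d$, the vector $x_d=(x_{dj})_{j\in J}$ is the sum of $e_j+e_l$ over the end pairs $jl$ of the paths assigned to $d$. By Theorem 1 of Benavent and Martínez (2013), the affine hull of $P_{(I,J)}$ is given by the $q$ independent degree equations $x(\delta(j))=2$, $j\in J$.

We write every inequality as

$$\sum_{d\in I}a_dx_d-\sum_{e\in\gamma(J)}b_ex_e\ \ge\ a_0, \tag{1}$$

and call $a_d\in\mathbb R^J$ the *column* of depot $d$. Depots with equal columns form a *class*. Adding degree equations adds the same vector to all columns, so the classes of a facet do not depend on the inequality chosen to represent it. In this paper a facet is *trivial* if it is induced by some $x_{dj}\ge0$ with $d\in I$. A solution is *tight* if it satisfies (1) with equality.

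A surjection $\varphi:I\to K$ defines a linear map $\mu_\varphi$ that keeps the client edges and adds up the vectors $x_d$ of depots with the same image. It maps $P_{(I,J)}$ onto $P_{(K,J)}$. The *depot liftings* of a valid inequality $fy\ge f_0$ for $P_{(K,J)}$ are the inequalities $f\mu_\varphi(x)\ge f_0$. Theorem 4 of Benavent and Martínez (2013) states that the liftings of a facet-inducing inequality, other than a bound on a variable, are facet-inducing.

Given a finite set of vectors, the *closing cost* of a pair $jl$ is the minimum of $v_j+v_l$ over the set. A vector that attains the minimum *closes* the pair. The closing costs of the columns of (1) are denoted by $\rho_{jl}$, and we put

$$\Pi(\rho)=\{v\in\mathbb R^J: v_j+v_l\ge\rho_{jl}\text{ for all pairs }jl\}.$$

A route with depot $d$, path $Q$ and end pair $jl$ contributes $a_{dj}+a_{dl}-b(Q)$ to (1), and its depot can be changed freely. Hence the validity of (1) depends on the columns only through $\rho$. Moreover, if (1) is valid, each route of a tight solution uses a depot that closes its end pair, and any other such depot would do as well. This gives the following exchange property.

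**(E)** Suppose that an equation with columns $a'_d$ holds for all tight solutions, and that $jl$ is an end pair in some tight solution. Then $a'_{dj}+a'_{dl}$ is the same for all depots $d$ that close $jl$.

## 3 Depot classes of facets

### 3.1 An upper bound

**Theorem 1** *Let (1) define a facet $F$ of $P_{(I,J)}$ with $k$ classes.*

*(a) Inequality (1) is a depot lifting of a facet-inducing inequality with $k$ depots.*

*(b) If $F$ is non-trivial and $p\ge2$, every column is a vertex of $\Pi(\rho)$.*

*(c) $k\le2^{q-1}$.*

*Proof* (a) Let $\varphi:I\to K$ send each depot to its class. Then (1) has the form $f\mu_\varphi(x)\ge f_0$. Since $\mu_\varphi$ is onto, $fy\ge f_0$ is valid for $P_{(K,J)}$ and defines the proper face $\mu_\varphi(F)$. If a proper face $G$ contains $\mu_\varphi(F)$, its preimage in $P_{(I,J)}$ is a proper face containing $F$, and hence equals $F$. Thus $G=\mu_\varphi(F)$, which is therefore a facet.

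(b) Let $Z_d$ be the set of vectors $e_j+e_l$ such that $jl$ is the end pair of a route based at $d$ in a tight solution. Depot $d$ closes all these pairs, so it is enough to show that $Z_d$ spans $\mathbb R^J$.

Suppose that $u\ne0$ is orthogonal to $Z_d$. Then $ux_d=0$ on $F$. As $p\ge2$, for each $j$ there is a solution with $x_d=2e_j$, so $ux_d$ does not vanish on the whole polytope. Since $F$ is a facet, we may change the sign of $u$ so that $ux_d\ge0$ is valid. The same solutions then give $u\ge0$. If $u_j>0$, we get $x_{dj}=0$ on $F$, so $F$ is trivial, a contradiction.

(c) If $F$ is trivial or $p=1$, then $k\le2$. Otherwise take one depot $d$ from each class, and let $\Delta_d$ be the simplex spanned by the origin and a basis contained in $Z_d$. The determinant of the basis is even, because the entries of each vector add up to 2. Hence $\Delta_d$ has volume at least $2/q!$.

For $z\in\Delta_d$ and any depot $h$ we have $a_dz\le a_hz$, so the $k$ simplices have disjoint interiors. They all lie in $\{z\ge0:\sum_jz_j\le2\}$, whose volume is $2^q/q!$. □

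By (a), $N(q)$ is the largest number of classes of a facet with $q$ clients. It also governs the size of a complete description: for fixed $q$ with $N=N(q)\ge3$, the number of facets is $\Theta(N^p)$. Indeed, all facets are liftings of finitely many inequalities with at most $N$ depots, and a facet with $N$ depots in $N$ classes lifts to at least $N^{p-N}$ different facets.

### 3.2 Rigid families

A *family* on a finite set $M$ is a finite set $A\subset\mathbb R^M$ in which every coordinate has minimum 0. We denote its closing costs by $\psi_{ik}$ and put $R_i=\max_{v\in A}v_i$. Taking a vector with $v_i=0$, or one with $v_k=0$, shows that

$$0\le\psi_{ik}\le\min\{R_i,R_k\}. \tag{2}$$

A vector $v\in A$ is *inner* if $0<v_i<R_i$ for all $i$.

A *deformation* of $A$ is a map $v\mapsto v'$ from $A$ to $\mathbb R^M$ such that:

- $v'_i=0$ whenever $v_i=0$;
- for each pair $ik$, the sum $v'_i+v'_k$ has the same value $\psi'_{ik}$ for all $v$ that close $ik$.

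We call $A$ *rigid* if its only deformations are the maps $v\mapsto\lambda v$ and, to exclude degenerate cases, two disjoint pairs have positive closing cost.

To *split* $A$, replace each $i\in M$ by a non-empty block $B_i$ of new elements. For $v\in A$ and a choice $\sigma$ of one element $\sigma_i$ from each block, define

$$v^\sigma_j=\begin{cases}v_i& j=\sigma_i,\\ 2R_i-v_i& j\in B_i\setminus\{\sigma_i\}.\end{cases}$$

Let $A^*$ be the set of all these vectors. Since $2R_i-v_i\ge v_i$, it is a family, and its closing costs for $j\ne l$ are

$$\rho_{jl}=\begin{cases}2R_i& j,l\in B_i,\\ \psi_{ik}& j\in B_i,\ l\in B_k,\ i\ne k.\end{cases} \tag{3}$$

**Theorem 2** *If $A$ is rigid and has $n$ inner vectors, then $A^*$ is rigid and has at least $n\prod_i|B_i|$ inner vectors.*

*Proof* If $v$ is inner, so is $v^\sigma$. Both $v$ and $\sigma$ can then be recovered from the unique smallest entry of $v^\sigma$ in each block, which gives the count. Two disjoint pairs of positive closing cost exist by (3).

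Consider a deformation of $A^*$, with values $\rho'_{jl}$. For fixed $\sigma$, the map $v\mapsto((v^\sigma)'_{\sigma_i})_{i\in M}$ is a deformation of $A$. It therefore equals $\lambda_\sigma v$, and $\rho'_{\sigma_i\sigma_k}=\lambda_\sigma\psi_{ik}$. If two choices differ only in one block, some pair with $\psi_{ik}>0$ avoids that block, so they have the same factor. Hence all $\lambda_\sigma$ equal one number $\lambda$.

Let $j\ne l$ lie in $B_i$. Take $v$ with $v_i=R_i$, and two choices that select $j$ and $l$, respectively, and agree in the other blocks. They give the same vector of $A^*$. This vector closes $jl$, and its image equals $\lambda R_i$ at both $j$ and $l$. Thus $\rho'_{jl}=2\lambda R_i$.

Finally, every $v^\sigma$ closes $\sigma_il$ for each $l\in B_i\setminus\{\sigma_i\}$, so $(v^\sigma)'_l=\lambda(2R_i-v_i)$. □

### 3.3 Block inequalities

Let $A$ be a family, split into blocks of size 2 or 3. Take the union of the blocks as the client set $J$. Take one depot $d$ for each vector of $A^*$, with that vector as its column $a_d$. An edge between clients in different blocks is called a *link*. The *block inequality* is

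$$\sum_{d\in I}a_dx_d\ \ge\sum_{e\in\gamma(J)}b_ex_e,\qquad b_{jl}=\begin{cases}2R_i/(|B_i|-1)& j,l\in B_i,\\ \psi_{ik}-2R_i-2R_k& j\in B_i,\ l\in B_k,\ i\ne k.\end{cases} \tag{4}$$

**Theorem 3** *Block inequalities are valid for $P_{(I,J)}$.*

*Proof* We show that $b(Q)\le\rho_{jl}$ for every path $Q$ with end pair $jl$. Suppose that $Q$ has $r$ links, which cut it into pieces lying in blocks $B_{i_0},\dots,B_{i_r}$. A piece in $B_i$ has weight at most $2R_i$, and a single client has weight 0. By (3), this settles the case $r=0$. For $r\ge1$ we obtain

$$b(Q)\le\sum_{t=1}^r\psi_{i_{t-1}i_t}-2\sum_{t=1}^{r-1}R_{i_t}. \tag{5}$$

If $r=1$, the right-hand side is $\rho_{jl}$. If $r\ge2$, charge each link to an adjacent piece that is neither the first nor the last. No piece is charged more than twice, so (2) gives $b(Q)\le0\le\rho_{jl}$. □

**Theorem 4** *If $A$ is rigid, the block inequality defines a facet of $P_{(I,J)}$ with $|A^*|$ classes.*

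*Proof* Call a path *full* if it is a single client, a Hamiltonian path of a block, or two Hamiltonian paths of different blocks joined by a link. A full path $Q$ with end pair $jl$ has $b(Q)=\rho_{jl}$. Completing it with return trips, and using a closing depot for each route, gives a tight solution. Every pair is the end pair of a full path, and every link lies on one.

Suppose that an equation with coefficients $a'_d$, $b'$ and right-hand side $a'_0$ holds for all tight solutions. By (E), for every pair $jl$ the sum $a'_{dj}+a'_{dl}$ is constant over the depots that close it. After adding degree equations, this constant is 0 for every pair $jj$. Then $a_d\mapsto a'_d$ is a deformation of $A^*$, so $a'_d=\lambda a_d$ for all $d$ by Theorem 2.

Subtract $\lambda$ times (4), so that all columns vanish. The tight solution made of return trips gives $a'_0=0$, and hence $b'(Q)=0$ for all full paths. This forces $b'=0$ inside the blocks, because in a block of size 3 any two edges add up to zero. It then forces $b'=0$ on the links.

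Thus the equation is a combination of (4) and the degree equations. The face is proper, since a solution with a return trip to $j$ from a depot with $a_{dj}>0$ is not tight. □

### 3.4 Circular families

We now construct a rigid family with almost $2^{|M|-1}$ inner vectors. Let $M=\mathbb Z_m$, where $m=2n+1$ and $n\ge3$. An *arc* is a non-empty proper subset of the form $[i,k]=\{i,i+1,\dots,k\}$.

An *orientation* $L$ is a set of arcs that contains exactly one of any two complementary arcs and is closed under taking subarcs. Its members are *light*, and the other arcs are *heavy*. Let $v_i(L)$ be the number of light arcs that contain $i$.

This is the description of the thrackle by circular splits (Bandelt and Dress 1992), and the Young diagrams below are those of Suter (2002). We verify the three facts that we need.

**(F1)** *There are $2^{m-1}$ orientations.*

Fix $i$, and identify the arc $[i-r+1,i+s-1]$ with the box $(r,s)$ in row $r$ and column $s$. The light arcs that contain $i$ form a Young diagram $Y_i(L)$ with $v_i(L)$ boxes, and this diagram determines $L$ by complementation.

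Conversely, a diagram of arcs gives an orientation exactly when none of its arcs contains the complement of another, that is, when no two of them cover $M$. For a diagram with $r$ rows and $s$ columns this means $r+s\le m$. There are $2^{h-1}$ diagrams with $r+s-1=h$. Summing over $1\le h\le m-1$ and adding the empty diagram gives $2^{m-1}$.

**(F2)** *If $Y_i(L)$ has $r$ rows and $s$ columns, then $v_{i+1}-v_i=2(n-r)$ and $v_{i-1}-v_i=2(n-s)$.*

Exactly $r$ of the $2n$ arcs that end at $i$ are light, and the complements of these $2n$ arcs are the arcs that start at $i+1$. This gives the first equation, and the second is symmetric. In particular, $v(L)$ determines the light arcs ending at each point, so different orientations have different vectors.

**(F3)** *If $k=i+t$ with $0<t<m$, then $v_i+v_k\ge t(m-t)$, with equality if and only if no light arc contains both $i$ and $k$.*

Indeed, $t(m-t)$ complementary pairs of arcs separate $i$ from $k$, and each contributes 1 to the sum. When equality holds, we say that $ik$ is *free* in $L$.

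Put $\tau=n+2$. Let $\mathcal L$ be the set of orientations with $v_i(L)\ge\tau$ for all $i$, and define

$$A_m=\{v(L)-\tau\mathbf 1: L\in\mathcal L\}.$$

**Theorem 5** *For odd $m\ge7$, the set $A_m$ is a rigid family with at least $2^{m-1}-2^{O(\sqrt m)}$ inner vectors.*

*Proof* We begin with two observations.

(i) If $Y_i(L)$ has $\tau$ boxes, at most $n$ rows and at most $n$ columns, then $L\in\mathcal L$. Indeed, $v_{i\pm1}\ge\tau$ by (F2), and every other $k\ne i$ has $v_k\ge2(m-2)-\tau=3n-4\ge\tau$ by (F3). Such diagrams exist, so every coordinate of $A_m$ has minimum 0.

(ii) Let $L\in\mathcal L$. All arcs with at most two elements are light, since a heavy arc $[i,i+1]$ would give $v_i+v_{i+1}=2n<2\tau$. Given $i$, let $[i+1,k]$ be the shortest heavy arc that starts at $i+1$. Then $[i+1,k-1]$ is light, so $[k,i]$ is heavy. An arc that contains $k$ and one of $i,i+1$ contains one of these two heavy arcs. Hence $i$ and $i+1$ both form a free pair with $k$.

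*Rigidity.* By (F3), the disjoint pairs $\{0,n\}$ and $\{1,n+1\}$ have closing cost at least $n(n+1)-2\tau>0$.

Consider a deformation, and let $v'(L)$ be the image of $v(L)-\tau\mathbf 1$. We claim that there are weights $w(S)=w(M\setminus S)$ on the arcs such that, for $i\ne k$, the value $\psi'_{ik}$ is the total weight of the complementary pairs that separate $i$ from $k$. To see this, let $g_{ik}$ denote that total for arbitrary weights, with $g_{ii}=0$. Then

$$g_{i-1,k}+g_{i,k+1}-g_{ik}-g_{i-1,k+1}=2w([i,k]).$$

So $w\mapsto g$ is an injective linear map between two spaces of dimension $\binom m2$, and the claim follows.

Let $v^w_i(L)$ be the total weight of the light arcs that contain $i$. If $ik$ is free in $L\in\mathcal L$, the vector of $L$ closes $ik$ by (F3), and therefore

$$v'_i(L)+v'_k(L)=\psi'_{ik}=v^w_i(L)+v^w_k(L).$$

Thus $z=v'(L)-v^w(L)$ satisfies $z_i+z_k=0$ on all free pairs. By (ii), $z_i=z_{i+1}$ for all $i$, and hence $z=0$. So $v'(L)=v^w(L)$ for all $L\in\mathcal L$.

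Fix $i$ and $3\le t\le n$. Consider the hook with $t$ boxes in its first row and $n+3-t$ boxes in its first column. Consider also the diagram obtained from it by moving the box $(1,t)$ to $(2,2)$. Taken as $Y_i(L)$, both satisfy the conditions of (i). Both therefore give vectors of $A_m$ with $i$th coordinate 0, and so both have total weight 0. Comparing them gives

$$w([i,i+t-1])=w([i-1,i+1]).$$

The case $t=3$ shows that all arcs with three elements have the same weight $\lambda$. The other cases, together with complementation, extend this to all arcs with between $3$ and $m-3$ elements. By (ii), each remaining arc is light in all members of $\mathcal L$ or in none.

Hence $v'(L)=\lambda(v(L)-\tau\mathbf 1)+u$ for a fixed vector $u$. A deformation preserves zero entries, so $u=0$.

*Inner vectors.* Suppose that all coordinates of $v(L)$ exceed $\tau$. Given $i$, take a free pair $ik$ and a maximal light arc $S$ containing $k$. Then $i\notin S$. Replacing $S$ by its complement gives another orientation, because the proper subarcs of $M\setminus S$ are complements of heavy arcs.

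This replacement changes every coordinate by 1 and increases $v_i$. The new orientation is thus in $\mathcal L$, and $v_i(L)$ is not maximal. As $i$ was arbitrary, $L$ gives an inner vector.

Every other orientation has a diagram $Y_i(L)$ with at most $\tau$ boxes. The number of Young diagrams with $t$ boxes is at most $\exp(\pi\sqrt{2t/3})$ (Apostol 1976, Theorem 14.5). So there are at most $m(\tau+1)\exp(\pi\sqrt{2\tau/3})=2^{O(\sqrt m)}$ such orientations, and (F1) and (F2) complete the count. □

For example, $A_7$ consists of the all-ones vector and the seven vectors that are 0 on three consecutive points and 2 elsewhere. Splitting it into blocks of size 2 gives a facet with 14 clients and $2^7+7\cdot2^3=184$ classes.

**Theorem 6** *As $q\to\infty$,*

$$c_q\,2^{q-1}-2^{q/2+O(\sqrt q)}\ \le\ N(q)\ \le\ 2^{q-1},$$

*where $c_q=1$ for even $q$ and $c_q=3/4$ for odd $q$. The lower bound is given by block inequalities with integer coefficients of absolute value $O(q^2)$.*

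*Proof* The upper bound is Theorem 1(c). For the lower bound, let $q\ge14$, put $g=\lfloor q/2\rfloor$, and let $m$ be the odd number in $\{g-1,g\}$. If $m=g-1$, first split one element of $A_m$ into two and leave the others as blocks of size 1. In both cases, Theorems 2 and 5 give a rigid family on $g$ elements with at least $2^{g-1}-2^{O(\sqrt q)}$ inner vectors.

Now split every element into two, except that one element is split into three if $q$ is odd. This gives $q$ clients and multiplies the count by $2^g$ or by $3\cdot2^{g-1}$, respectively. Theorem 4 provides the facet. The entries of $A_m$ are integers between 0 and $\binom m2$, which gives the bound on the coefficients. □

### 3.5 Vertex lifting

Theorem 1(b) suggests a more general operation. A *vertex lifting* of (1) adds a depot whose column is a vertex of $\Pi(\rho)$. It leaves $\rho$ unchanged and therefore preserves validity. The *restriction* of (1) to a set $K\subseteq I$ is obtained by deleting the other depots.

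**Theorem 7** *Every inequality that defines a non-trivial facet is obtained by vertex liftings from a facet-inducing inequality with at most $q^2$ depots.*

*Proof* We may assume that $p\ge2$. Choose a set $K_0$ of at most $\binom{q+1}2$ depots that contains a closing depot for every pair. For $K\supseteq K_0$, the restriction to $K$ has the same closing costs as (1), and its tight solutions use the same partitions of $J$ into paths. Let $T$ be the set of end pairs that occur in these partitions.

By (E), an equation with coefficients $a'_d$, $b'$, $a'_0$ holds for all tight solutions of the restriction if and only if there is $\rho'\in\mathbb R^T$ such that:

1. $a'_{dj}+a'_{dl}=\rho'_{jl}$ whenever $d\in K$ closes $jl\in T$;
2. in each of the partitions, the sum of $\rho'_{jl}-b'(Q)$ over the paths $Q$, with end pairs $jl$, equals $a'_0$.

Let $U_d\subseteq\mathbb R^T$ be the subspace of those $\rho'$ for which the equations of condition 1 for depot $d$ are solvable. The solution $a'_d$ is then unique, because the set $Z_d$ in the proof of Theorem 1 spans $\mathbb R^J$. So the space of equations is isomorphic to the space of triples $(\rho',b',a'_0)$ that satisfy condition 2 and have $\rho'\in\bigcap_{d\in K}U_d$.

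The intersection of all the $U_d$, $d\in I$, contains the $q$-dimensional space of vectors $(u_j+u_l)_{jl\in T}$. Its codimension is thus at most $\binom{q+1}2-q$, and it is the intersection of at most that many $U_d$. Adding the corresponding depots to $K_0$ gives a set $K$ with $|K|\le q^2$.

The space of equations for $K$ has the same dimension as for $I$, namely $q+1$. Hence the restriction to $K$ defines a facet. The remaining columns are vertices of $\Pi(\rho)$ by Theorem 1(b). □

The next result shows that no operation that only adds columns can do essentially better. It uses the fact that a bipartite graph can be covered by cliques only one edge at a time. Cartwright and Chan (2012) use the same fact to obtain matrices of large symmetric Barvinok rank.

**Theorem 8** *Let $q=4n$ with $n\ge2$. There is a facet-inducing inequality with $q^2/4-q$ depots such that no restriction to a proper subset of the depots is facet-inducing.*

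*Proof* Let $M=\{f_1,\dots,f_n,g_1,\dots,g_n\}$. For $i\ne k$, let $v^{ik}$ be 0 at $f_i$ and $g_k$ and 1 elsewhere. The pairs $f_ig_k$ with $i\ne k$ have closing cost 0, and all other pairs of distinct elements have closing cost 1.

In a deformation, the image of $v^{ik}$ equals $\psi'_{f_if_h}$ at each $f_h$ with $h\ne i$. At $f_k$ it also equals $\psi'_{f_kg_k}$. Using $v^{ki}$ as well, we get $\psi'_{f_ig_i}=\psi'_{f_if_k}=\psi'_{f_kg_k}$. The same holds with $f$ and $g$ exchanged, so the family is rigid.

Split every element into two, and write $\bar j$ for the other client in the block of $j$. The resulting facet has $4n(n-1)=q^2/4-q$ depots. Each depot $d$ has exactly two zero entries, at clients $j$ and $l$ say, and it is the only depot that closes $jl$.

Consider a path $Q$ of a tight solution that uses the link $\bar j\,\bar l$. If it has $r\ge2$ links, then (5) gives $b(Q)\le(r-1)-2(r-1)<0$, which is impossible. So it has one link, and it must be $j,\bar j,\bar l,l$, with depot $d$.

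Hence the face of any restriction that omits $d$ lies in the proper face $x_{\bar j\bar l}=0$. The inclusion is strict, because the solution formed by the path $j,l$ and return trips is not tight. □

## 4 Lower bounds from lifted inequalities

Let $P^k_{(I,J)}$ be the set of non-negative vectors that satisfy all depot liftings of all valid inequalities with at most $k$ depots. Equivalently, $\mu_\varphi(x)\in P_{(K,J)}$ for every surjection $\varphi:I\to K$ with $|K|\le k$. By Theorem 1, this set equals $P_{(I,J)}$ when $k\ge2^{q-1}$. We show that, for general non-negative costs, exponentially many classes are needed even to obtain a bounded gap. The costs below do not satisfy the triangle inequality.

**Theorem 9** *For every odd $\nu\ge1$ there is an instance with $q=15\nu$ clients, $p=2^\nu+2$ depots and costs in $\{0,1\}$ whose optimum is at least 1, while the minimum cost over $P^k_{(I,J)}$ is 0 for all $k\le2^{\nu-1}$.*

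*Proof* Let $n=3\nu$, and let $\Lambda$ be the set of multiples of 3 in $\mathbb Z_n$. For each position $i\in\mathbb Z_n$ take a client $h_i$ and, for each color $c\in\{0,1\}$, a client $s_i^c$ and a *terminal* $t_i^c$. The depots are $D_0$, $D_1$ and one depot $d_y$ for each $y\in\{0,1\}^\Lambda$. The following edges cost 0, and all others cost 1:

- $t_i^cs_i^c$, $h_is_i^c$ and $h_is_{i+1}^c$, for all $i$ and $c$;
- the edges from $D_c$ to the terminals of color $c$;
- the edges from $d_y$ to $t_i^{y_i}$ and $t_{i+1}^{y_i}$, for $i\in\Lambda$.

Suppose that a solution has cost 0. Each of the $2n$ clients $s_i^c$ needs at least one edge to the clients $h_i$, whose degrees add up to $2n$. So it has exactly one such edge, and it is also joined to its terminal.

Every route therefore has five clients and ends in two terminals at equal or consecutive positions. Two such terminals have zero-cost edges to a common depot only if their colors agree. The routes thus pair up the $n$ terminals of color 0, which is impossible because $n$ is odd.

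We now define a point $\bar x$ of cost 0. It is 1 on the edges $t_i^cs_i^c$, it is $1/2$ on the zero-cost edges at the clients $h_i$, and it is 0 on the other client edges. With $z_i^c=e_{t_i^c}+e_{t_{i+1}^c}$, put

$$\bar x_{D_c}=\frac12\sum_{i\notin\Lambda}z_i^c,\qquad \bar x_{d_y}=2^{-\nu}\sum_{i\in\Lambda}z_i^{y_i}.$$

Let $\varphi$ merge the depots into at most $2^{\nu-1}$ groups. For a group $C$ and $i\in\Lambda$, put $\alpha_{Ci}^c=2^{-\nu}|\{y: d_y\in C,\ y_i=c\}|$. Then $\sum_C\alpha^c_{Ci}=1/2$.

The number $2^\nu\sum_i\min_c\alpha^c_{Ci}$ is the total Hamming distance from the vectors $y$ with $d_y\in C$ to their coordinatewise majority. At most one of them is at distance 0. Summing over the groups gives

$$\sum_C\sum_{i\in\Lambda}\min_c\alpha^c_{Ci}\ \ge\ 2^{-\nu}(2^\nu-2^{\nu-1})=\frac12 .$$

So we can choose numbers $0\le\beta_{Ci}\le\min_c\alpha^c_{Ci}$ with total $1/2$. Put $\beta_i=\sum_C\beta_{Ci}$ for $i\in\Lambda$, and $\beta_i=0$ otherwise.

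Let $Q_i^{cc'}$ be the path $t_i^c,s_i^c,h_i,s_{i+1}^{c'},t_{i+1}^{c'}$, and write $\bar c=1-c$. As $n$ is odd, for each $i$ and $c$ the paths

$$Q_i^{c\bar c},\ Q_{i+1}^{cc},\ Q_{i+2}^{\bar c\bar c},\ Q_{i+3}^{cc},\ \dots,\ Q_{i+n-1}^{\bar c\bar c}$$

partition $J$. Choose this partition with probability $\beta_i$. Then each $Q_i^{c\bar c}$ occurs with probability $\beta_i$, and each $Q_i^{cc}$ with probability $1/2-\beta_i$. The expected values on the client edges are those of $\bar x$.

It remains to assign the paths to groups, which can be done independently for each path. For $i\notin\Lambda$, assign $Q_i^{cc}$ to the group of $D_c$. For $i\in\Lambda$, give group $C$ a share $\beta_{Ci}$ of the probability of each $Q_i^{c\bar c}$, and a share $\alpha^c_{Ci}-\beta_{Ci}$ of that of $Q_i^{cc}$.

These shares add up to the probabilities above. The paths at position $i\in\Lambda$ then contribute $\sum_c\alpha^c_{Ci}z_i^c$ to the expected vector of $C$. Hence $\mu_\varphi(\bar x)$ is a convex combination of solutions. □

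## 5 Conclusions

For a fixed number of clients, finitely many inequalities and their depot liftings describe the MDMTSP polytope for every number of depots. These inequalities may need $\Theta(2^q)$ depots, while vertex lifting reduces the number to $\Theta(q^2)$.

Vertex lifting may also be useful for separation. Given a valid inequality and a fractional point $\bar x$, each column can be replaced by a minimizer of $v\bar x_d$ over $\Pi(\rho)$, which is a linear program with $q$ variables. The new inequality is valid and at least as violated. We have not tested this computationally.

The exact value of $N(q)$ remains open, as does the question of whether the factor $3/4$ for odd $q$ can be replaced by 1. We also do not know how well $P^k_{(I,J)}$ approximates the optimum, as $k$ grows, when the costs are metric.
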